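\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{crl}[thm]{Corollary}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\N}{\mathcal N}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}
\newcommand{\sketch}{\noindent\textbf{\textit{Proof sketch.}} }

\title{On the Number of Heads for Which Random Network Distillation\\
Matches Deep Ensembles and Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random network distillation (RND) estimates uncertainty with one network whose $K$ output heads stand in for separately trained models. Zanger et al.\ (2026) justified this when $K$ is fixed and the width $n$ tends to infinity. In applications $K$ is large, and all heads compete for the same hidden layers. We determine how large $K$ may be, for fully trained networks of any fixed depth with smooth activations. (1) If $K=o(n^{2/3})$, the $K$ errors are jointly close in total variation to independent Gaussian process samples. Standard RND then matches an ensemble of $K+1$ networks, and Bayesian RND yields $K$ posterior samples. (2) The exponent $2/3$ is sharp. Sharing the hidden layers biases the RND signal by $(K/n)B$ for a deterministic matrix $B$, which we show to be nonzero in examples of every depth. When $K^{3/2}/n$ converges, we compute the limit of the total variation distance. (3) A new target function cancels this bias for every dataset and extends posterior sampling to $K=o(n^{4/5})$ heads.
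\end{abstract}

\section{Introduction}

Deep ensembles \citep{laksh} and Bayesian posteriors measure uncertainty by the spread of many models, and their cost grows with the number of models. Random network distillation \citep[RND,][]{burda} trains a single predictor to imitate a frozen random target and reports the squared error, averaged over $K$ output heads. Its appeal is that a further head costs far less than a further network.

\citet{zanger} recently explained what this signal measures. For fixed $K$ and infinite width, half the RND signal has the law of the sample variance of an ensemble of $K+1$ networks. With a modified target, the heads become independent draws from a centered Gaussian process (GP) posterior. Both results rest on the independence of the heads, which holds only in the limit. They do not say how many models a network of width $n$ can replace, although this number is what decides the savings. The experiments in that paper, for instance, use $512$ heads.

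We answer this question by letting $K$ grow with $n$. Our contributions are:
\begin{enumerate}
\item \textit{Equivalence with many heads:} Both equivalences hold for $K=o(n^{2/3})$. The matrix of all errors converges in total variation, and the ensemble in the comparison has the same finite width.
\item \textit{A sharp threshold:} We identify the leading bias of the RND signal for all $K=o(n)$ and obtain the limiting distance throughout the window $K\asymp n^{2/3}$. We prove at every depth that the equivalence can fail beyond this window.
\item \textit{Posterior sampling beyond the threshold:} We construct a balanced target whose leading bias is zero. It gives $o(n^{4/5})$ asymptotically independent posterior samples from one trained predictor.
\end{enumerate}
The results concern the nonlinear network, with all layers trained to convergence.

\section{Preliminaries}

We use fully connected networks with $L\ge2$ layers, inputs in $\R^d$, hidden width $n$ and $K$ outputs:
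\[
z^1_x=\sigma_bb^1+\frac{\sigma_w}{\sqrt d}w^1x,\qquad
z^l_x=\sigma_bb^l+\frac{\sigma_w}{\sqrt n}w^l\phi(z^{l-1}_x)\quad(2\le l\le L).
\]
The output is $z^L_x$, and all parameters start as independent standard Gaussians. We fix training inputs $\X$ and a disjoint set $\X_T$ of $m$ test inputs, and put $\Z=\X\cup\X_T$ and $M=|\Z|$. The letters $\alpha,\beta$ range over $\X$. Only $n$ and $K=K(n)\ge1$ vary.

\paragraph{Random network distillation.}
The predictor $u(x;\vartheta_t)\in\R^K$ follows the gradient flow of $\frac12\sum_\alpha\|u(\alpha;\vartheta_t)-g(\alpha)\|^2$. In \emph{standard RND}, the target $g$ is an independent network of the same architecture. In the \emph{Bayesian RND} of \citet{zanger}, $g(x)=\nabla_\vartheta u(x;\vartheta_0)^\top\psi$, where $\psi$ is independent, standard Gaussian on the hidden-layer parameters, and zero on the last layer. Let $E\in\R^{K\times m}$ have columns $u(x;\vartheta_\infty)-g(x)$, $x\in\X_T$. The RND signal is
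\[
\bar\epsilon^2(x)=(E^\top E/K)_{xx}.
\]
We show below that the flow converges with probability tending to one. Where it does not, we set $\vartheta_\infty=\vartheta_0$.

\paragraph{Gaussian processes.}
Put $\kappa^1_{xx'}=\Theta^1_{xx'}=\sigma_b^2+\sigma_w^2\,x\cdot x'/d$ and, with $z\sim\mathcal{GP}(0,\kappa^l)$,
\[
\kappa^{l+1}_{xx'}=\sigma_b^2+\sigma_w^2\E[\phi(z_x)\phi(z_{x'})],\qquad
\Theta^{l+1}_{xx'}=\kappa^{l+1}_{xx'}+\sigma_w^2\Theta^l_{xx'}\E[\phi'(z_x)\phi'(z_{x'})].
\]
Then $\kappa=\kappa^L$ is the covariance of the initial network and $\Theta=\Theta^L$ is the neural tangent kernel \citep[NTK,][]{jacot}. We write $\Theta^{\rm h}=\Theta-\kappa$ for the contribution of the hidden layers.

\begin{asm}\label{asm}
The activation $\phi$ is smooth, and each derivative of order at least one is bounded. Moreover $\sigma_w>0$, $\sigma_b\ge0$, and $\kappa_{\Z\Z}$ and $\Theta^{\rm h}_{\Z\Z}$ are positive definite.
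\end{asm}

We assume this throughout. It admits $\tanh$, softplus, GELU and SiLU. One sufficient condition for the kernel requirement is that $\phi$ is nonconstant and the vectors $(\sigma_b,x)$, $x\in\Z$, are linearly independent. Indeed, every $\kappa^l_{\Z\Z}$ is then positive definite by induction, and so is $\Theta^{\rm h}_{\Z\Z}$ by Schur's product theorem.

\paragraph{Learning dynamics with infinite width.}
For $x\in\X_T$ let $\lambda^x=1_x-\sum_\alpha(\Theta_{x\X}\Theta_{\X\X}^{-1})_\alpha1_\alpha\in\R^{\Z}$, and let $\Lambda$ have columns $\lambda^x$. A trained infinitely wide network has covariance $\Sigma^f$ \citep{lee}, and the posterior of the prior $\mathcal{GP}(0,\Theta)$ has covariance $\Sigma^b$, where
\[
\Sigma^f=\Lambda^\top\kappa_{\Z\Z}\Lambda,\qquad
\Sigma^b=\Lambda^\top\Theta_{\Z\Z}\Lambda=\Theta_{\X_T\X_T}-\Theta_{\X_T\X}\Theta_{\X\X}^{-1}\Theta_{\X\X_T}.
\]
To treat both algorithms together, set $(C,\Sigma)=(2\kappa_{\Z\Z},2\Sigma^f)$ for standard RND and $(C,\Sigma)=(\Theta_{\Z\Z},\Sigma^b)$ for Bayesian RND. Let $G\in\R^{K\times m}$ have independent $\N(0,\Sigma)$ rows. The result that we strengthen is the following.

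\begin{thm}[Equivalence for fixed $K$; \citealp{zanger}]
For fixed $K$ and $n\to\infty$, $E$ converges in distribution to $G$. In particular, for standard RND, $\frac12\bar\epsilon^2(x)$ has the same limit law $\Sigma^f_{xx}\chi^2(K)/K$ as the sample variance of $K+1$ independently trained networks.
\end{thm}

We write $\TV$ for the total variation distance between laws, and $d_{\rm Kol}$ for the supremum distance between distribution functions.

\section{Equivalence of Many-Headed RND \& Deep Ensembles}

The gradient that reaches a hidden neuron is a sum over $K$ heads, so training moves its preactivation by order $\sqrt{K/n}$. The first-order effect of this motion on the RND signal cancels by symmetry. Our first result identifies the second-order effect.

\begin{thm}[Bias of many-headed RND errors]\label{thm:bias}
For each of standard and Bayesian RND there is a deterministic symmetric $m\times m$ matrix $B$, independent of $n$ and $K$, with the following property. Whenever $K=o(n)$, the matrices $E$ and $G$ can be coupled so that
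\begin{equation}\label{eq:bias}
\frac{E^\top E}{K}=\frac{G^\top G}{K}+\frac Kn\,B+o_P\Big(\frac Kn\Big)+O_P(n^{-2/5}).
\end{equation}
The matrix $B$ is given by \eqref{eq:B}.
\end{thm}

\sketch We condition on the initial errors and split the last layer into $M$ directions that carry these errors and $K-M$ that do not. We then expand the flow in $\sqrt{K/n}$. The coefficients have evenly spread coordinates, which controls the remainder for every $K=o(n)$. The terms of first order are odd in a Gaussian matrix, and the terms of second order obey a law of large numbers. See Appendix~\ref{app:bias}.
\medskip

An average of $K$ squares fluctuates on the scale $K^{-1/2}$. The bias $K/n$ reaches this scale at $K=n^{2/3}$. The next theorem shows that nothing else distinguishes the heads from independent samples.

\begin{thm}[Sharp threshold for the number of heads]\label{thm:tv}
Consider standard or Bayesian RND with $K=o(n)$ and $K^{3/2}/n\to h\in[0,\infty]$. If $h=\infty$, assume $B\ne0$. Then
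\begin{equation}\label{eq:tv}
\TV(E,G)\longrightarrow\erf\Big(\frac h4\,\big\|\Sigma^{-1/2}B\Sigma^{-1/2}\big\|_F\Big).
\end{equation}
In particular, $\TV(E,G)\to0$ whenever $K=o(n^{2/3})$. If $B\neq0$, this condition is also necessary among sequences $K=o(n)$.
\end{thm}

\sketch The law of $E$ is invariant under rotations of the heads, so it is determined by the law of $E^\top E$. The target contains Gaussian noise at the test inputs that training never sees. This noise upgrades \eqref{eq:bias} to a total variation approximation by independent rows of covariance $\Sigma+(K/n)B$. A likelihood ratio calculation gives \eqref{eq:tv}. See Appendix~\ref{app:tv}.

\subsection{Comparison with Ensembles of Finite Width}

Let $\bar\sigma_f^2(x)$ be the unbiased sample variance at $x$ of $K+1$ independent scalar networks of width $n$. Each is trained to convergence by gradient flow on the squared loss, with the same fixed labels $\mathcal Y$ on $\X$.

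\begin{thm}[Distributional equivalence with a growing ensemble]\label{thm:ens}
Consider standard RND with $K=o(n)$ and $K^{3/2}/n\to h\in[0,\infty]$. Let $x\in\X_T$, and assume $B_{xx}\ne0$ if $h=\infty$. Then
\[
d_{\rm Kol}\big(\tfrac12\bar\epsilon^2(x),\,\bar\sigma_f^2(x)\big)\longrightarrow
\erf\Big(\frac{h\,|B_{xx}|}{8\,\Sigma^f_{xx}}\Big).
\]
\end{thm}

\sketch The ensemble members share no parameters, and all of them are simultaneously within $n^{-2/5}$ of independent Gaussians. Their sample variance therefore has no bias of order $K/n$. See Appendix~\ref{app:ens}.
\medskip

If the signal is used only as a point estimate, more heads are allowed.

\begin{crl}[Consistency of the RND signal]\label{crl:cons}
For both algorithms, $\bar\epsilon^2(x)\to\Sigma_{xx}$ in probability whenever $K\to\infty$ and $K=o(n)$. If $B_{xx}\neq0$, this convergence fails for $K=\lfloor\gamma n\rfloor$, for every sufficiently small fixed $\gamma>0$.
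\end{crl}

Thus, for $n^{2/3}\ll K\ll n$ and $B_{xx}\neq0$, RND still estimates the right variance, but its error is mostly bias.

\section{Equivalence of Many-Headed RND \& Bayesian Posteriors}

Let $\mu^b=\Theta_{\X_T\X}\Theta_{\X\X}^{-1}\mathcal Y$ be the posterior mean. A common translation does not change total variation, so Theorem~\ref{thm:tv} gives a joint guarantee for the sampler of \citet{zanger}.

\begin{crl}[Posterior sampling with many heads]\label{crl:samp}
For Bayesian RND with $K=o(n^{2/3})$, add $\mu^b$ to each row of $E$. The resulting $K$ vectors are jointly within $o(1)$, in total variation, of $K$ independent draws from $\N(\mu^b,\Sigma^b)$.
\end{crl}

We now ask whether another target allows more heads. Shrinking the target makes training linear \citep{chizat}, but this leaves a bias. If the target is built from the predictor's own Jacobian, each head gains information from the labels of the other heads, and the errors are too small. If it is built from the Jacobian of an independent network, those labels act as noise, and the errors are too large. The two effects turn out to have exactly the same leading size.

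Let $\vartheta_0'$ be an independent initialization, and let $\psi,\psi'$ be independent standard Gaussian vectors over all parameters. For $s\in[0,1]$ define
\begin{equation}\label{eq:mixed}
g_s(x)=u(x;\vartheta_0)+\frac1n\Big(\sqrt s\,\nabla_\vartheta u(x;\vartheta_0)^\top\psi+\sqrt{1-s}\,\nabla_\vartheta u(x;\vartheta_0')^\top\psi'\Big).
\end{equation}
Train the predictor on $g_s$ as before, and let $E_s$ have columns $n\,(u(x;\vartheta_\infty)-g_s(x))$. We call $g_{1/2}$ the \emph{balanced target}. It does not depend on the data.

\begin{thm}[Distribution of balanced RND errors]\label{thm:bal}
Let $G$ have independent $\N(0,\Sigma^b)$ rows. There is a positive semidefinite matrix $\tau$, given by \eqref{eq:tau}, such that for $K=o(n)$ and a suitable coupling,
\begin{equation}\label{eq:bal}
\frac{E_s^\top E_s}{K}=\frac{G^\top G}{K}+(1-2s)\frac Kn\big(\tau+o_P(1)\big)+O_P\Big(\frac{K^2}{n^2}+n^{-2/5}\Big).
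\end{equation}
\begin{enumerate}
\item[(a)] If $s=\frac12$ and $K=o(n^{4/5})$, then $\TV(E_s,G)\to0$. The conclusion of Corollary~\ref{crl:samp} thus holds for $o(n^{4/5})$ heads.
\item[(b)] If $s\ne\frac12$, then Theorem~\ref{thm:tv} holds for $E_s$ with $\Sigma=\Sigma^b$ and $B=(1-2s)\tau$.
\item[(c)] If $\phi$ is not affine, $\kappa^{L-1}_{\Z\Z}$ is positive definite, and $\Theta^{L-1}_{x\alpha}\ne0$ for some $\alpha$, then $\tau_{xx}>0$.
\end{enumerate}
\end{thm}

\sketch Up to a negligible error, $E_s$ is Gaussian given the two initializations. We expand its covariance in the deviation of the empirical NTK from $\Theta\otimes I$. The quadratic term has coefficient $1-2s$, and Wick's formula shows that the cubic term is no larger than the quartic one. See Appendix~\ref{app:bal}.
\medskip

For every dataset satisfying (c), the value $s=\frac12$ is therefore the only one in this family that passes the threshold $n^{2/3}$.

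\section{Analytical Example}

It remains to show that $B$ is nonzero for the two original algorithms. One training point suffices.

\begin{prp}[Nonvanishing bias at every depth]\label{prp:ex}
Let $L\ge2$, $d\ge2$ and $\phi=\tanh$, with one training input $x_1$ and one test input $x\neq x_1$.
\begin{enumerate}
\item[(a)] Let $\sigma_b=1$, $x_1=0$ and $\|x\|^2=d$. As $\sigma_w\to0$,
\[
B_{xx}=\sigma_w^{2L+2}\big(b_*\,\E[\phi'^2]^{L-2}+o(1)\big),\qquad
b_*=\begin{cases}2\,\E[2\phi'^2\phi''^2+\phi'^3\phi''']&\text{(standard)},\\
\E[\phi'^3\phi'''-\phi\phi'^2\phi'']&\text{(Bayesian)},\end{cases}
\]
where all functions are evaluated at a standard Gaussian. In both cases $b_*<0$.
\item[(b)] For both algorithms, $B_{xx}\ne0$ for Lebesgue-almost every $(\sigma_w,\sigma_b,x_1,x)$ with $\sigma_w,\sigma_b>0$.
\end{enumerate}
\end{prp}

\sketch For small $\sigma_w$, only the biases of the last hidden layer contribute to $B$ at leading order, and their dynamics can be solved to second order. Part (b) follows because $B$ is real analytic. See Appendix~\ref{app:ex}.
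\medskip

The exponent $2/3$ in Theorems~\ref{thm:tv} and~\ref{thm:ens} can thus not be improved at any depth. In the setting of (a), too many heads make RND overconfident.

\section{Related Work}

The closest work is that of \citet{zanger}, whose algorithms and fixed-$K$ equivalences are our starting point. The view of RND heads as an ensemble with shared parameters goes back to \citet{burda}, who drew on the randomized priors of \citet{osband}. \citet{ciosek} proved that fitting random priors gives conservative uncertainty estimates. Targets built from Jacobian-vector products are due to \citet{he}. Sampling by optimizing a linear or linearized model appears in \citet{matthews} and \citet{wilson}, and the rescaling in \eqref{eq:mixed} is that of \citet{chizat}. The new ingredient of Theorem~\ref{thm:bal} is the cancellation between the two Jacobians.

Quantitative Gaussian approximations are known for deep networks at initialization \citep{favaro} and for trained shallow networks with one output \citep{mosig}. \citet{mohamadi} approximate the multi-output empirical NTK at initialization by a scalar kernel times the identity. Corrections in $1/n$ to training were developed by \citet{dyer}, \citet{huang} and \citet{roberts}, the last of whom also describe the coupling between outputs at finite width. Our expansion resembles these, as well as the expansion in feature-learning strength of \citet{bordelon}. To our knowledge, none of these works controls the joint law of a growing number of trained outputs or identifies a threshold for it. Our proofs use Gaussian conditioning in the manner of \citet{bayati} and the Master Theorem of \citet{yang}. The reduction of a rotation-invariant matrix to its Gram matrix is classical.

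\section{Conclusions}

An RND network of width $n$ reproduces the law of an ensemble, or of independent posterior samples, with up to $o(n^{2/3})$ heads, and in general no more. Its signal remains a consistent point estimate up to $o(n)$ heads. One bias of order $K/n$ governs both limits, and a balanced target removes it. We leave open the limit law for $K$ proportional to $n$, and whether some data-independent target gives $o(n)$ posterior samples while all layers are trained.

\appendix

\section{Limitations and Assumptions}

The depth and the inputs are fixed, and training is by full-batch gradient flow. Assumption~\ref{asm} is stronger than the Lipschitz condition of \citet{zanger} and excludes ReLU. As in that paper, ``posterior'' means the posterior of $\mathcal{GP}(0,\Theta)$, and sampling requires its mean. Theorems~\ref{thm:bias}, \ref{thm:tv} and~\ref{thm:ens} hold for every dataset satisfying the assumption. For the two original targets, however, we verify $B\ne0$ only in the setting of Proposition~\ref{prp:ex}. We do not claim that the exponent $4/5$ is optimal.

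\section{Proofs}

We use the Bernstein and Hanson--Wright inequalities and the norm bounds for Gaussian matrices \citep{vershynin}, as well as Wick's formula, hypercontractivity and the Gaussian Poincar\'e inequality \citep{janson}. The symbol $\lesssim$ hides constants that do not depend on $n$, $K$ or $t$. The norm $\|\cdot\|$ is Euclidean for vectors and parameters and is the operator norm for matrices. Put
\[
\delta=\sqrt{K/n},\qquad \nu=n^{-1/2}\log n .
\]
For a family $v_x$ indexed by inputs, let $v[\lambda]=\sum_x\lambda_xv_x$ and $\tilde v_x=v[\lambda^x]$. On objects with two input indices, the tilde acts on the first. By the definition of $\lambda^x$, we have $\tilde\Theta_{x\alpha}=0$.

\subsection{The Kernel and the Flow}

Divide all parameters and outputs by $\sqrt n$, which leaves the flow unchanged. Write $V^l=w^l/\sqrt n$, $\bar b^l=b^l/\sqrt n$ and $V=V^L$. Let $\omega$ collect the rescaled parameters of the layers $l<L$. The forward pass is
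\[
\bar z^l_x=\sigma_b\bar b^l+V^la^{l-1}_x,\qquad
a^l_x=\sigma_wn^{-1/2}\phi(\sqrt n\,\bar z^l_x),\qquad a^0_x=\sigma_wx/\sqrt d .
\]
Put $a_x=a_x^{L-1}$, $J_x=\partial a_x/\partial\omega$ and $D^l_x=\sigma_w\diag\phi'(\sqrt n\,\bar z^l_x)$. Suppressing $x$, the \emph{backward pass}
\[
p^{L-1}=p,\qquad d^l=D^lp^l,\qquad p^{l-1}=(V^l)^\top d^l
\]
gives the blocks $(\sigma_bd^l,\ d^l(a^{l-1})^\top)$ of $J^\top p$. For a direction $\chi=(\chi^l_b,\chi^l_V)_l$, the \emph{tangent pass}
\[
\dot a^0=0,\qquad \dot a^l=D^l(\sigma_b\chi^l_b+\chi^l_Va^{l-1}+V^l\dot a^{l-1})
\]
gives $J\chi=\dot a^{L-1}$. The empirical NTK has $K\times K$ blocks
\[
\hat\Theta_{xx'}=\hat\kappa_{xx'}I+VT_{xx'}V^\top,\qquad
\hat\kappa_{xx'}=\sigma_b^2+a_x\cdot a_{x'},\qquad T_{xx'}=J_xJ_{x'}^\top .
\]
Let $A=\hat\Theta-\Theta\otimes I$. When no argument is shown, $a$, $J$ and $T$ are evaluated at $\omega_0$.

\begin{lem}\label{lem:init}
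Let $K\le n$. With probability $1-O(n^{-2})$, at initialization,
\[
\|V^l\|+\|\bar b^l\|\lesssim1,\qquad
|\hat\kappa_{xx'}-\kappa_{xx'}|+|n^{-1}\tr T_{xx'}-\Theta^{\rm h}_{xx'}|\lesssim\nu,\qquad
\|A\|\lesssim\delta+\nu .
\]
\end{lem}

\begin{proof}
The first bound is standard, and it implies $\|a^l_x\|+\|J_x\|\lesssim1$. Given the lower layers, the neurons of layer $l$ are independent Gaussians with covariance $\hat\kappa^l_{xx'}=\sigma_b^2+a_x^{l-1}\cdot a_{x'}^{l-1}$. By Bernstein's inequality, their averages of $\phi(z_x)\phi(z_{x'})$ and $\phi'(z_x)\phi'(z_{x'})$ are within $O(\nu)$ of the conditional means. These means are locally Lipschitz in the covariance, by Gaussian interpolation. By induction, both averages are within $O(\nu)$ of their limits.

Define $T^0=0$, $S^l_{xx'}=\hat\kappa^l_{xx'}I+V^lT^{l-1}_{xx'}(V^l)^\top$ and $T^l_{xx'}=D^l_xS^l_{xx'}D^l_{x'}$. Then $T=T^{L-1}$. For $l\geq2$, resample $V^l$ on the span of the vectors $a^{l-1}_x$. This changes $V^l$ by a matrix of bounded norm and rank at most $M$, and makes it independent of $z^l$ and of the lower layers. For a bounded diagonal matrix $\Gamma$ determined by $z^l$, the Hanson--Wright inequality therefore gives
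\begin{equation}\label{eq:trace}
n^{-1}\tr(\Gamma S^l_{xx'})=(n^{-1}\tr\Gamma)\big(\hat\kappa^l_{xx'}+n^{-1}\tr T^{l-1}_{xx'}\big)+O(\nu).
\end{equation}
For $l=1$ this is immediate. The choice $\Gamma=D^l_{x'}D^l_x$ yields the recursion for $\Theta^l$ and hence the second bound.

Finally, $V$ is independent of $T$. For unit vectors $v,v'\in\R^K$, the probability that $|v^\top(VTV^\top-n^{-1}\tr T\,I)v'|>r$ is at most $2e^{-cn\min(r,r^2)}$. A union bound over a $1/4$-net of size $9^K$ proves the third bound.
\end{proof}

Let $e_x(t)=(u(x;\vartheta_t)-g(x))/\sqrt K$. The flow satisfies
\begin{equation}\label{eq:flow}
\dot e_x=-\sum_\alpha\hat\Theta_{x\alpha}(t)e_\alpha,\qquad
\dot\omega=-\delta\sum_\alpha J_\alpha(\omega)^\top V^\top e_\alpha,\qquad
\dot V=-\delta\sum_\alpha e_\alpha a_\alpha(\omega)^\top .
\end{equation}
On the event of Lemma~\ref{lem:init}, and within unit distance of the initialization, $V$ and $J$ are bounded and $a$ is Lipschitz. Also $\hat\Theta\succeq\hat\kappa\otimes I$. Let $\mu_0=\lambda_{\min}(\kappa_{\X\X})/2$. If $\delta\|e_\X(0)\|$ is below a small constant, a continuity argument shows that $\hat\kappa_{\X\X}(t)\succeq\mu_0I$ for all $t$, and
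\begin{equation}\label{eq:apriori}
\|e_\X(t)\|\le e^{-\mu_0t}\|e_\X(0)\|,\qquad
\|\omega_t-\omega_0\|+\|V_t-V_0\|_F\lesssim\delta\|e_\X(0)\| .
\end{equation}
In particular, the flow converges and $e_\X(\infty)=0$. Since $\tilde\Theta_{x\alpha}=0$, for test inputs we obtain
\begin{equation}\label{eq:R}
e_x(\infty)=\tilde e_x(0)+R_x,\qquad R_x=-\sum_\alpha\int_0^\infty\tilde A_{x\alpha}(t)\,e_\alpha(t)\,dt .
\end{equation}

\begin{lem}\label{lem:few}
Let $K$ be bounded. With probability $1-O(n^{-2})$, all targets with $\|e_\X(0)\|\lesssim\log n$ satisfy $\|R_x\|\lesssim\nu\log^2n$.
\end{lem}

\begin{proof}
By \eqref{eq:apriori}, the parameters move by $O(\nu)$. Start the initial backward pass from a row of $V_0$. Given the hidden layers, every coordinate of every $p^l$ is a centered Gaussian of variance $O(1/n)$. So $\|p^l\|_\infty\lesssim\nu$ with the stated probability, and
\[
\|(D^l(\omega_t)-D^l(\omega_0))p^l\|\lesssim\sqrt n\,\|\omega_t-\omega_0\|\,\|p^l\|_\infty\lesssim\nu\log n .
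\]
Following the backward pass, $J_x^\top V^\top$ changes by $O(\nu\log n)$. Hence $\|A(t)\|\lesssim\nu\log n$, and \eqref{eq:apriori} and \eqref{eq:R} give the claim.
\end{proof}

\subsection{Expansions with Flat Coefficients}

We use the following result \citep[Theorem~2.10]{yang}; see also \citet{golikov}.

\begin{thm}[Master Theorem]\label{thm:master}
Start from independent $n\times n$ matrices with i.i.d.\ $\N(0,1/n)$ entries and vectors with i.i.d.\ $\N(0,1)$ entries. Fix a finite program that generates vectors $v^1,\dots,v^k$ by multiplying by these matrices or their transposes and by applying polynomially bounded functions coordinatewise. For every polynomially bounded $F$, almost surely,
\[
n^{-1}\textstyle\sum_iF(v^1_i,\dots,v^k_i)\to\E F(Z^{v^1},\dots,Z^{v^k}).
\]
Here initial vectors have standard Gaussian $Z$, coordinatewise functions act on the $Z$'s, and
\[
Z^{Wv}=\hat Z^{Wv}+\textstyle\sum_{v'}Z^{v'}\,\E[\partial Z^v/\partial\hat Z^{W^\top v'}],
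\]
with the sum over earlier products $W^\top v'$. The $\hat Z$'s are centered Gaussians with $\E[\hat Z^{Wv}\hat Z^{Wv'}]=\E[Z^vZ^{v'}]$. The families belonging to different matrices, counting $W$ and $W^\top$ as different, are independent of each other and of the initial vectors.
\end{thm}

Our programs start from the predictor's hidden parameters, from $\psi$ in the Bayesian case, and from the columns of $\sqrt n\,\Xi$ and $\sqrt n\,\Xi'$. Here $\Xi,\Xi'$ are independent matrices with $n$ rows, a fixed number of columns and i.i.d.\ $\N(0,1/n)$ entries, constructed in the next subsection.

Call $v$ a \emph{program vector} if $\sqrt n\,v$ is generated by such a program. Call a vector \emph{flat} if it is a linear combination of a fixed finite list of program vectors, with coefficients that are $O_P(1)$ uniformly in $t$. Theorem~\ref{thm:master} shows that inner products of program vectors converge to constants, and that flat vectors satisfy
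\[
|v|_q:=\Big(n^{-1}\sum_i|\sqrt n\,v_i|^q\Big)^{1/q}=O_P(1)\qquad\text{for every }q<\infty .
\]
A parameter direction is flat if its bias blocks are flat and its weight blocks are finite sums of outer products of flat vectors. In the first layer, the second factors are fixed vectors of $\R^d$.

Put $t_*=3\mu_0^{-1}\log(1/\delta)$ and $r_k=\delta^{k+1}+n^{-1/2}$. We write $X=O^*(r)$ if $\sup_{t\le t_*}\|X_t\|=O_P(r^{1-\varepsilon})$ for every $\varepsilon>0$. Since $n^{-1/2}\le\delta\to0$,
\[
\delta+\nu=O^*(r_0),\qquad \nu=O^*(r_k),\qquad t_*\,O^*(r_k)=O^*(r_k),\qquad O^*(r_0)\,O^*(r_k)=O^*(r_{k+1}).
\]

\begin{lem}\label{lem:taylor}
Let $k\in\{0,1,2\}$. Suppose that
\[
\omega=\omega_0+\sum_{j=1}^k\delta^j\omega_j+O^*(r_k),\qquad p=\sum_{j=0}^k\delta^jp_j+O^*(r_k),
\]
with flat $\omega_1,\dots,\omega_k$ and $p_0,\dots,p_k$. Then $a_x(\omega)$, $J_x(\omega)^\top p$ and $T_{xx'}(\omega)p$ equal their formal Taylor polynomials of degree $k$ in $\delta$, up to $O^*(r_k)$. The Taylor coefficients are flat.
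\end{lem}

\begin{proof}
We check that each operation of the forward, backward and tangent passes preserves expansions of this form. Sums, outer products and matrix-vector products do so, because all factors have norm $O_P(1)$. Now consider $(\bar z,p)\mapsto\diag\phi'(\sqrt n\,\bar z)\,p$, and let $\bar z^\circ,p^\circ$ be the truncated series. Since $\phi'$ is bounded and Lipschitz, $|\phi'(y)-\phi'(y')|\lesssim|y-y'|^{1-\varepsilon}$. H\"older's inequality gives
\[
\|\diag\phi'(\sqrt n\,\bar z)\,p-\diag\phi'(\sqrt n\,\bar z^\circ)\,p^\circ\|
\lesssim\|p-p^\circ\|+\|\bar z-\bar z^\circ\|^{1-\varepsilon}\,|p^\circ|_{2/\varepsilon}=O^*(r_k).
\]
Apply Taylor's formula to each coordinate of $\sqrt n\diag\phi'(\sqrt n\,\bar z^\circ)p^\circ$. The coefficients are multilinear in the flat vectors, with factors $\phi^{(j)}(z^l_x)$, so they are flat after division by $\sqrt n$. The remainder is at most $\delta^{k+1}$ times a polynomial in the rescaled coordinates of flat vectors. After division by $\sqrt n$, its norm is $O_P(\delta^{k+1})$. The map $\bar z\mapsto n^{-1/2}\phi(\sqrt n\,\bar z)$ is Lipschitz and is treated by the same Taylor expansion.
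\end{proof}

In all programs below, the coordinatewise functions are polynomial in the arguments that depend on $\Xi$ or $\Xi'$.

\begin{lem}\label{lem:odd}
Let $S$ be a fixed polynomial in inner products of such program vectors. If $S$ is odd in $\Xi$, or odd in $\Xi'$, then $S=O_P(n^{-1/2})$.
\end{lem}

\begin{proof}
Condition on all inputs of the program except $\Xi$ and $\Xi'$. Then $S$ is a polynomial of bounded degree with mean zero. Backpropagation through the program shows that the columns of its gradient in $(\Xi,\Xi')$ are flat, so $\|\nabla S\|_F^2=O_P(1)$. This quantity is a nonnegative polynomial of bounded degree in Gaussian variables. By hypercontractivity and the Paley--Zygmund inequality, it exceeds half its conditional mean with conditional probability bounded below. Its conditional mean is therefore $O_P(1)$. The Poincar\'e inequality now bounds the conditional variance of $S$ by $O_P(1/n)$.
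\end{proof}

\subsection{Ensemble Equivalence}

\subsubsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Let $\mathcal F$ be generated by the hidden-layer parameters of predictor and target, including $\psi$. Put $c_x=a_x$ for standard RND and $c_x=a_x-J_x\psi/\sqrt n$ for Bayesian RND. These are program vectors, and we let $c$ be the $n\times M$ matrix with these columns. The initial error at $x$ is $\sigma_bb^L+w^Lc_x$, minus the independent target in the standard case.

Given $\mathcal F$, the matrix $E_0\in\R^{K\times M}$ of initial errors thus has i.i.d.\ rows $\N(0,\hat C)$. The covariance between a row of $w^L$ and the same row of $E_0$ is $c$. We have $\hat C=C+O_P(\nu)$. In the standard case this is Lemma~\ref{lem:init}. In the Bayesian case, $\sigma_b^2+c_x\cdot c_{x'}$ has mean $\hat\kappa_{xx'}+n^{-1}\tr T_{xx'}$ over $\psi$. Its variance is $O(1/n)$, because $J_x$ has bounded norm and rank at most $n$.

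Set $G=E_0\Lambda(\Lambda^\top\hat C\Lambda)^{-1/2}\Sigma^{1/2}$. It has the required law, and
\begin{equation}\label{eq:G}
\|G-E_0\Lambda\|=O_P(\nu\sqrt K).
\end{equation}
Passing to subsequences, we may assume that $K$ is constant or tends to infinity. For constant $K$, Lemma~\ref{lem:few} and \eqref{eq:R} give $E=G+O_P(n^{-2/5})$, which proves \eqref{eq:bias}. From now on, $K\to\infty$.

\paragraph{Step 0: conditioning on the initial errors.}
Let $(w^\circ,E^\circ)$ be a copy of $(w^L,E_0)$ that is independent of it given $\mathcal F$. By Gaussian regression, replacing $w^L$ by $w^\circ+(E_0-E^\circ)\hat C^{-1}c^\top$ preserves the joint law of $(\mathcal F,w^L,E_0)$. These data determine the flow \eqref{eq:flow}. We may therefore assume that
\[
V_0=V^\circ+\delta Wc^\top,\qquad W=K^{-1/2}(E_0-E^\circ)\hat C^{-1},\qquad\|W\|=O_P(1),
\]
where $V^\circ=w^\circ/\sqrt n$ is independent of $(\mathcal F,E_0)$. Define
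\[
Q_0=E_0^\top E_0/K,\qquad U=E_0(KQ_0)^{-1/2},\qquad\Xi=(V^\circ)^\top U,\qquad H=(I-UU^\top)V^\circ .
\]
Then $Q_0\to C$ in probability, $U$ has orthonormal columns, and $V^\circ=U\Xi^\top+H$. The matrix $\Xi$ has i.i.d.\ $\N(0,1/n)$ entries and is independent of $(\mathcal F,E_0)$. Given $(\mathcal F,E_0)$, it is also independent of $H$.

Let $\zeta_x$ be the columns of $\Xi Q_0^{1/2}$. Write $e[\lambda]=\sum_x\lambda_xe_x(0)$, where $\lambda$ always denotes a bounded deterministic vector that may depend on $t$. Conditional independence gives $W^\top E_0/\sqrt K=I+O_P(K^{-1/2})$. Since $\delta K^{-1/2}=n^{-1/2}$,
\begin{equation}\label{eq:back}
V_0^\top e[\lambda]=\zeta[\lambda]+\delta c[\lambda]+O_P(n^{-1/2}).
\end{equation}
By Lemma~\ref{lem:init} and Chebyshev's inequality,
\begin{equation}\label{eq:quad}
\Xi^\top T_{xx'}\Xi=\Theta^{\rm h}_{xx'}I+O_P(\nu).
\end{equation}
For flat vectors $v,v'$ whose programs do not use $\Xi'$, independence from $H$ gives
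\begin{equation}\label{eq:H}
\|Hv\|=O_P(\delta),\qquad (Hv)\cdot(Hv')=\delta^2\,v\cdot v'+O_P(n^{-1/2}).
\end{equation}

We now construct $\Xi'$. Let $\mathcal V$ list the columns of all matrices $T_{\alpha\beta}\Xi$, and let $P$ project onto their span. Given $(\mathcal F,E_0,\Xi)$, the Gaussian matrices $H(I-P)$ and $HP$ are independent. On an enlarged probability space, we can therefore write
\[
(I-P)H^\top H\mathcal V=(I-P)\,\Xi'\,(\mathcal V^\top H^\top H\mathcal V)^{1/2},
\]
with $\Xi'$ independent of $(\mathcal F,E_0,\Xi,HP)$. We have $\|HP\|=O_P(\delta)$ and $\|P\Xi'\|=O_P(n^{-1/2})$. Also $V_0^\top H=H^\top H+\delta cW^\top H$. It follows that
\begin{equation}\label{eq:fresh}
V_0^\top H\mathcal V=\delta\,\Xi'W'+O_P(\delta^2),\qquad\|W'\|=O_P(1).
\end{equation}

\paragraph{Step 1: order zero.}
Suppose $\|v\|=O_P(1)$ and $V_0^\top v$ is flat up to $O^*(r_0)$. By \eqref{eq:apriori} and Lemma~\ref{lem:taylor} with $k=0$, we have $\hat\Theta_{xx'}(t)v=\hat\Theta_{xx'}(0)v+O^*(r_0)$. Lemma~\ref{lem:init} then gives
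\begin{equation}\label{eq:A0}
A_{xx'}(t)v=O^*(r_0).
\end{equation}
By \eqref{eq:back}, this applies to $v=e[\lambda]$.

We will use a comparison principle. If $v_\X(0)=e_\X(0)$ and $\dot v_\X=-\hat\Theta_{\X\X}(t)v_\X+O^*(r_k)$, then $e_\X-v_\X=O^*(r_k)$. This holds because $\hat\Theta\succeq0$ makes the homogeneous equation a contraction.

Let $\lambda^\alpha_t=e^{-t\Theta_{\X\X}}1_\alpha$, padded with zeros on $\X_T$. Its norm is at most $e^{-2\mu_0t}$. Comparison with $v_\alpha=e[\lambda^\alpha_t]$ gives $e_\alpha(t)=e[\lambda^\alpha_t]+O^*(r_0)$.

\paragraph{Step 2: the kernel to first order.}
Insert this approximation into \eqref{eq:flow} and apply Lemma~\ref{lem:taylor} with $k=0$. We obtain
\begin{align*}
\omega_t&=\omega_0+\delta\omega_1(t)+O^*(r_1),\qquad
\omega_1(t)=-\sum_\alpha\int_0^tJ_\alpha^\top\zeta[\lambda^\alpha_{t'}]\,dt',\\
V_t&=V_0-\delta\sum_\alpha\int_0^te[\lambda^\alpha_{t'}]\,a_\alpha^\top\,dt'+O^*(r_1).
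\end{align*}
By \eqref{eq:back}, $V_t^\top e[\lambda]$ equals $\zeta[\lambda]$, plus $\delta$ times a flat vector not involving $\Xi$, plus $O^*(r_1)$. Lemma~\ref{lem:taylor} with $k=1$ gives
\[
T_{xx'}(\omega_t)V_t^\top e[\lambda]=T_{xx'}\zeta[\lambda]+\delta v+O^*(r_1),
\]
where $v$ is flat and even in $\Xi$. The first-order coefficient of $\hat\kappa(t)$ is odd in $\Xi$, so $\hat\kappa(t)=\kappa+O^*(r_1)$ by Lemmas~\ref{lem:init} and~\ref{lem:odd}.

Multiply the last display by $V_t$, using $V_0=U\Xi^\top+H+\delta Wc^\top$. The scalars in $\Xi^\top v$, $c^\top T_{xx'}\zeta[\lambda]$ and $a_\alpha^\top T_{xx'}\zeta[\lambda]$ are odd in $\Xi$, hence $O_P(n^{-1/2})$. By \eqref{eq:H}, $\delta Hv=O_P(\delta^2)$. By \eqref{eq:quad}, $U\Xi^\top T_{xx'}\zeta[\lambda]=\Theta^{\rm h}_{xx'}e[\lambda]+O_P(\nu)$. Apart from $HT_{xx'}\zeta[\lambda]$, all other terms are $O^*(r_1)$. Thus
\begin{equation}\label{eq:A1}
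A_{xx'}(t)\,e[\lambda]=HT_{xx'}\zeta[\lambda]+O^*(r_1).
\end{equation}

\paragraph{Step 3: the errors to first order.}
Define $q_\alpha(t)\in\R^n$ by
\[
\dot q_\alpha=-\sum_\beta\Theta_{\alpha\beta}q_\beta-\sum_\beta T_{\alpha\beta}\zeta[\lambda^\beta_t],\qquad q_\alpha(0)=0 .
\]
It is a combination of the columns of $\mathcal V$, with coefficients $O_P(e^{-\mu_0t})$. By \eqref{eq:fresh}, $V_0^\top Hq_\alpha=\delta\zeta'_\alpha+O_P(\delta^2)$, where $\zeta'_\alpha(t)$ is a flat combination of the columns of $\Xi'$. So \eqref{eq:A0} applies to $Hq_\alpha/\delta$, and $A_{xx'}(t)Hq_\alpha=O^*(r_1)$. Together with \eqref{eq:A1}, this shows that $v_\alpha=e[\lambda^\alpha_t]+Hq_\alpha$ satisfies the comparison principle with $k=1$. Hence
\begin{equation}\label{eq:e1}
e_\alpha(t)=e[\lambda^\alpha_t]+Hq_\alpha(t)+O^*(r_1).
\end{equation}

\paragraph{Step 4: the kernel to second order.}
Define formal power series in $\delta$ by
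\begin{equation}\label{eq:formal}
\begin{aligned}
p^\delta_t[\lambda]&=\zeta[\lambda]+\delta c[\lambda]-\delta\sum_\alpha\int_0^t(\lambda^\top Q_0\lambda^\alpha_{t'})\,a_\alpha(\omega^\delta_{t'})\,dt',\\
\omega^\delta_t&=\omega_0-\delta\sum_\alpha\int_0^tJ_\alpha(\omega^\delta_{t'})^\top p^\delta_{t'}[\lambda^\alpha_{t'}]\,dt' .
\end{aligned}
\end{equation}
Write $[\delta^j]$ for the coefficient of $\delta^j$. These coefficients are determined recursively and are flat for $j\geq1$. We have $[\delta]\omega^\delta=\omega_1$, and we put $\omega_2=[\delta^2]\omega^\delta$.

Since $H^\top e[\lambda]=0$, \eqref{eq:e1} gives $e_\alpha(t)\cdot e[\lambda]=\lambda^\top Q_0\lambda^\alpha_t+O^*(r_1)$. By the equation for $V$ in \eqref{eq:flow}, by \eqref{eq:back} and by Step 2, the vector $V_t^\top e[\lambda]$ equals the degree-two truncation of $p^\delta_t[\lambda]$ up to $O^*(r_2)$. Next, by \eqref{eq:e1}, $V_t^\top e_\alpha(t)$ equals the degree-one truncation of $p^\delta_t[\lambda^\alpha_t]+\delta\zeta'_\alpha$ up to $O^*(r_1)$. The equation for $\omega$ and Lemma~\ref{lem:taylor} with $k=1$ now yield
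\[
\omega_t=\omega_0+\delta\omega_1+\delta^2(\omega_2+\omega_2')+O^*(r_2),\qquad
\omega_2'=-\sum_\alpha\int_0^tJ_\alpha^\top\zeta'_\alpha\,dt' .
\]
For test inputs $x,y$, put
\[
I^\delta_{xy,\alpha}(t)=\big((\lambda^y)^\top Q_0\lambda^\alpha_t\big)\,\tilde a_x(\omega^\delta_t)\cdot a_\alpha(\omega^\delta_t)
+p^\delta_t[\lambda^y]\cdot\tilde T_{x\alpha}(\omega^\delta_t)\,p^\delta_t[\lambda^\alpha_t].
\]
Expand the scalar $e[\lambda^y]\cdot\tilde A_{x\alpha}(t)e[\lambda^\alpha_t]$ by Lemma~\ref{lem:taylor} with $k=2$. Its constant term is $\tilde\Theta_{x\alpha}(\lambda^y)^\top Q_0\lambda^\alpha_t+O_P(\nu)=O_P(\nu)$, by Lemma~\ref{lem:init} and \eqref{eq:quad}. Its first-order coefficient is odd in $\Xi$. The contribution of $\omega_2'$ to its second-order coefficient is linear in $\Xi'$. Lemma~\ref{lem:odd} removes both, and leaves
\begin{equation}\label{eq:A2}
e[\lambda^y]\cdot\tilde A_{x\alpha}(t)\,e[\lambda^\alpha_t]=\delta^2\,[\delta^2]I^\delta_{xy,\alpha}(t)+O^*(r_2).
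\end{equation}

\paragraph{Step 5: the Gram matrix.}
In \eqref{eq:R}, times $t>t_*$ contribute $O_P(\delta^3)$ by \eqref{eq:apriori}. The same holds for the integrals below, whose integrands are $O_P(e^{-\mu_0t})$. By \eqref{eq:A1} and Step 3,
\[
R_x=H\tilde J_x\omega_1(\infty)+O^*(r_1).
\]
So \eqref{eq:H} gives $R_x\cdot R_y=\delta^2\,\tilde J_x\omega_1(\infty)\cdot\tilde J_y\omega_1(\infty)+O^*(r_2)$.

For the cross term, note that $A_{x'\alpha}^\top=A_{\alpha x'}$. By \eqref{eq:A1},
\[
\tilde A_{x\alpha}(t)^\top e[\lambda^y]=H\tilde T_{x\alpha}^\top\zeta[\lambda^y]+O^*(r_1)=O^*(r_0).
\]
The remainder in \eqref{eq:e1} therefore contributes only $O^*(r_2)$ to $e[\lambda^y]\cdot R_x$. Using \eqref{eq:A2} and \eqref{eq:H} for the other two terms of \eqref{eq:e1}, we get $e[\lambda^y]\cdot R_x=\delta^2F_{xy}+O^*(r_2)$, where
\[
F_{xy}=-\sum_\alpha\int_0^\infty\Big([\delta^2]I^\delta_{xy,\alpha}(t)+\zeta[\lambda^y]\cdot\tilde T_{x\alpha}q_\alpha(t)\Big)dt .
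\]
Define
\begin{equation}\label{eq:B}
B_{xy}=\lim_{n\to\infty}\Big(\tilde J_x\omega_1(\infty)\cdot\tilde J_y\omega_1(\infty)+F_{xy}+F_{yx}\Big).
\end{equation}
The expression in parentheses is a fixed polynomial in the entries of $Q_0^{1/2}$ and in inner products of program vectors. Its coefficients are convergent iterated integrals of entries of $e^{-t\Theta_{\X\X}}$, and the programs do not involve $K$. By Theorem~\ref{thm:master}, the limit exists in probability and is deterministic. It can be computed with $Q_0=C$.

By \eqref{eq:R}, we have shown that
\[
E^\top E/K=\Lambda^\top Q_0\Lambda+\delta^2\big(B+o_P(1)\big)+O^*(r_2).
\]
Since $O^*(r_2)=o_P(\delta^2)+O_P(n^{-2/5})$, the theorem follows from \eqref{eq:G}. \qed

\subsubsection{Proof of Theorem~\ref{thm:tv}}\label{app:tv}

\begin{lem}\label{lem:tv}
Let $E\in\R^{K\times m}$ have a law invariant under left multiplication by orthogonal matrices. Suppose that, with probability $1-o(1)$, $E=Y+\eta\xi$. Here $\eta>0$ is fixed, and $\xi$ has i.i.d.\ standard Gaussian entries and is independent of $Y$. Let $G_n$ have i.i.d.\ rows $\N(0,\Sigma_n)$, with $\Sigma_n\to\Sigma\succ0$. Then $\TV(E,G_n)\to0$ in each of the following cases:
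\begin{enumerate}
\item[(i)] $K$ is constant, and $E$ has the same weak limit as $G_n$.
\item[(ii)] $K\to\infty$, and $\sqrt K(E^\top E/K-\Sigma_n)$ has the same weak limit as $\sqrt K(G_n^\top G_n/K-\Sigma_n)$.
\end{enumerate}
\end{lem}

\begin{proof}
Move part of the noise into $Y$, so that $\Sigma\succ\eta^2I$. Write $G_n=Y'+\eta\xi'$ with independent Gaussian summands. We will use that shifting $\eta\xi$ by a matrix $\Delta$ changes its law by at most $\|\Delta\|_F/\eta$ in total variation.

In case (i), dividing characteristic functions shows that $Y$ and $Y'$ have the same weak limit. Couple them so that $Y-Y'\to0$ in probability. The claim follows.

In case (ii), let $S_n=\sqrt K(Y^\top Y/K-\Sigma_n+\eta^2I)$, and define $S_n'$ from $Y'$ in the same way. With probability $1-o(1)$,
\[
\sqrt K(E^\top E/K-\Sigma_n)=S_n+K^{-1/2}\big(\eta(Y^\top\xi+\xi^\top Y)+\eta^2(\xi^\top\xi-KI)\big).
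\]
The hypothesis implies $Y^\top Y/K\to\Sigma-\eta^2I$ in probability. Given $Y$, the law of the last term depends only on $Y^\top Y$. To find it, replace $Y$ by $(Y^\top Y)^{1/2}$ padded with zero rows. The central limit theorem shows that this conditional law tends, in probability, to a fixed Gaussian law. The same limit arises for $Y'$. Its characteristic function has no zeros, so $S_n$ has the same weak limit as $S_n'$.

By Skorokhod's theorem, we can couple them so that $S_n-S_n'\to0$. The matrix square root is locally Lipschitz at $\Sigma-\eta^2I$, so
\[
\|(Y^\top Y)^{1/2}-(Y'^\top Y')^{1/2}\|_F=O_P(\|S_n-S_n'\|)=o_P(1).
\]
Using the padded square roots as the means, we obtain $\TV(E^\top E,G_n^\top G_n)\to0$. Finally, a left-invariant matrix has the law of its padded Gram root multiplied by an independent Haar orthogonal matrix. Hence $\TV(E,G_n)\to0$.
\end{proof}

Both algorithms satisfy the first two hypotheses of the lemma. Rotate the last-layer weights and biases of the predictor, and of the target in the standard case. This preserves their law, rotates the target, and commutes with the flow. So the law of $E$ is invariant.

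For the noise, condition on $\vartheta_0$, and in the standard case also on the target's hidden layers. The values $g(\Z)$ are then Gaussian. By Lemma~\ref{lem:init}, their covariance is within $o_P(1)$ in operator norm of $\kappa_{\Z\Z}\otimes I$ in the standard case, and of $\Theta^{\rm h}_{\Z\Z}\otimes I$ in the Bayesian case. With probability $1-o(1)$, it therefore dominates $\eta^2I$ for a fixed $\eta>0$. On this event we can split off independent noise $\eta\xi$ from $g(\X_T)$. Training depends only on $\vartheta_0$ and $g(\X)$, so $E$ has the required form.

If $K$ is constant along a subsequence, then $h=0$ and case (i) applies. Suppose $K\to\infty$ and $h<\infty$, and put $\Sigma_n=\Sigma+(K/n)B$. Both remainders in \eqref{eq:bias} are $o_P(K^{-1/2})$, so case (ii) gives $\TV(E,G_n)\to0$.

It remains to compare $G_n$ with $G$. Put $S=h\Sigma^{-1/2}B\Sigma^{-1/2}$, and let $\xi_i$ be the whitened rows of $G$. The log-likelihood ratio of $G_n$ to $G$, evaluated at $G$, is
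\[
\frac1{2\sqrt K}\sum_{i=1}^K(\xi_i^\top S\xi_i-\tr S)-\frac14\|S\|_F^2+o_P(1).
\]
It converges in law to $\ell\sim\N(-v/2,v)$, with $v=\|S\|_F^2/2$. Therefore
\[
\TV(G_n,G)\to\E(1-e^\ell)_+=\erf\big(\sqrt{v/8}\big)=\erf(\|S\|_F/4).
\]

If $h=\infty$, then $K^{-1/2}+n^{-2/5}=o(K/n)$. So $(n/K)(E^\top E/K-\Sigma)\to B\ne0$ in probability, while the same statistic of $G$ tends to zero. Hence $\TV(E,G)\to1$. The necessity statement follows by passing to a subsequence on which $K^{3/2}/n$ has a positive, possibly infinite, limit. \qed

\subsubsection{Proofs of Theorem~\ref{thm:ens} and Corollary~\ref{crl:cons}}\label{app:ens}

Apply Lemma~\ref{lem:few} and \eqref{eq:R} to a scalar ensemble member $f$, whose target on $\X$ is $\mathcal Y$. With probability $1-O(n^{-2})$, its trained value at $x$ is
\[
\mu^b_x+\sum_{x'}\lambda^x_{x'}f(x';\theta_0)+O(\nu\log^2n).
\]
Given the hidden layers, the sum is a centered Gaussian of variance $\Sigma^f_{xx}+O(\nu)$. By a union bound, all $K+1$ members are within $n^{-2/5}$ of i.i.d.\ $\N(\mu^b_x,\Sigma^f_{xx})$ variables, with probability $1-o(1)$. The sample standard deviation is Lipschitz in the maximum norm, so
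\[
\bar\sigma_f^2(x)=\Sigma^f_{xx}\,\chi^2(K)/K+O_P(n^{-2/5}).
\]
By \eqref{eq:bias}, $\frac12\bar\epsilon^2(x)$ has the same representation with the additional term $(K/2n)(B_{xx}+o_P(1))$.

For constant $K$, the two statistics have the same continuous limit law. For $K\to\infty$ and $h<\infty$, subtract $\Sigma^f_{xx}$ from each and multiply by $\sqrt{K/2}/\Sigma^f_{xx}$. The limits are $\N(0,1)$ and $\N(\mu,1)$, with $\mu=hB_{xx}/(2\sqrt2\,\Sigma^f_{xx})$. Their Kolmogorov distance is $\erf(|\mu|/(2\sqrt2))$, as claimed. For $h=\infty$, the two statistics separate on the scale $K/n$. This proves Theorem~\ref{thm:ens}.

The first claim of Corollary~\ref{crl:cons} is immediate from \eqref{eq:bias}. Suppose the second fails, so that convergence holds for ratios $\gamma_j\downarrow0$. Choose increasing $n_j\ge\gamma_j^{-10}$ such that, at width $n_j$ with $K_j=\lfloor\gamma_jn_j\rfloor$ heads,
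\[
\mathbb P\big(|\bar\epsilon^2(x)-\Sigma_{xx}|>\gamma_j/j\big)\le1/j .
\]
Since $K_j=o(n_j)$, \eqref{eq:bias} gives $\bar\epsilon^2(x)-\Sigma_{xx}=\gamma_j(B_{xx}+o_P(1))$. This is a contradiction. \qed

\subsection{Posterior Equivalence}

\subsubsection{Proof of Theorem~\ref{thm:bal}}\label{app:bal}

Here $\hat\Theta$ and $A$ refer to $\vartheta_0$, and $\hat\Theta'$ and $A'$ refer to $\vartheta_0'$. We identify a matrix indexed by inputs with its tensor product with $I_K$.

\paragraph{Linearization.}
Given both initializations, $n\sqrt K\,e_\Z(0)$ is a centered Gaussian with covariance $s\hat\Theta+(1-s)\hat\Theta'$. In particular, $\|e_\Z(0)\|=O_P(1/n)$. By \eqref{eq:apriori}, the rescaled parameters move by $O_P(\delta/n)$. The matrices $D^l_x$, and hence the empirical NTK, are $O(\sqrt n)$-Lipschitz in these parameters. Thus $\sup_t\|\hat\Theta(t)-\hat\Theta\|=O_P(n^{-1/2})$.

Let $\hat\Pi=(-\hat\Theta_{\X_T\X}\hat\Theta_{\X\X}^{-1},\ I)$. It satisfies $\hat\Pi\hat\Theta_{\Z\X}=0$ and $\hat\Pi e_\Z(\infty)=e_{\X_T}(\infty)$. Integrating $\hat\Pi\dot e_\Z$ gives
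\[
E_s/\sqrt K=n\,\hat\Pi e_\Z(0)+O_P(n^{-1/2}).
\]
So it suffices to study a conditionally Gaussian vector with covariance $\Omega=\hat\Pi(\Theta+sA+(1-s)A')\hat\Pi^\top$.

\paragraph{The covariance.}
Put $\Pi=\Lambda^\top$, $\tilde A=\Pi A_{\Z\X}$ and $\Delta=\tilde A\hat\Theta_{\X\X}^{-1}$. Then $\hat\Pi=\Pi-(\Delta,0)$ and $\Pi\Theta_{\Z\X}=0$. Substituting $\tilde A=\Delta(\Theta_{\X\X}+A_{\X\X})$ gives the exact identity
\begin{equation}\label{eq:Omega}
\Omega=\Sigma^b+(1-2s)\,\Delta\Theta_{\X\X}\Delta^\top+s\,\Pi A\Pi^\top-s\,\Delta A_{\X\X}\Delta^\top+(1-s)\,\hat\Pi A'\hat\Pi^\top .
\end{equation}
We need $K^{-1}\tr$ of each $K\times K$ block. By Lemma~\ref{lem:init}, each block of $A$ is within $O_P(\nu)$ of the corresponding centered block $A^\circ=VTV^\top-(n^{-1}\tr T)I$. Let $A^\circ_1,A^\circ_2,A^\circ_3$ be such blocks, with matrices $T_1,T_2,T_3$ of bounded norm. Taking expectations over $V$, Wick's formula gives
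\begin{gather*}
\E\,K^{-1}\tr A_1^\circ=0,\qquad
\E\,K^{-1}\tr(A_1^\circ A_2^\circ)=\frac{K\tr(T_1T_2)+\tr(T_1T_2^\top)}{n^2},\\
|\E\,K^{-1}\tr(A_1^\circ A_2^\circ A_3^\circ)|\lesssim\delta^4 .
\end{gather*}
To see the last bound, note that centering removes all pairings within a block. Each of the eight remaining pairings joins the three blocks into one cycle. It contributes $n^{-3}$, one trace of order $n$, and at most $K^3$ choices of head indices.

The gradients in $V$ of these three normalized traces have Frobenius norm $\lesssim K^{-1/2}(1+\|V\|)^5$. By the Poincar\'e inequality, their variances are $O(1/(nK))$. In the same way, $K^{-1}\tr(SA'_{xx'})=O_P(\nu)$ for every matrix $S$ of bounded norm that is independent of $\vartheta_0'$. This handles the last term of \eqref{eq:Omega}.

Expand $\hat\Theta_{\X\X}^{-1}$ in powers of $A_{\X\X}$. Terms of degree at least four in $A$ have norm $O_P(\delta^4+\nu)$. The only quadratic term is $(1-2s)\tilde A\Theta_{\X\X}^{-1}\tilde A^\top$. Therefore
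\[
K^{-1}\tr\Omega_{xy}=\Sigma^b_{xy}+(1-2s)\,\delta^2\big(\tau_{xy}+o_P(1)\big)+O_P(\delta^4+\nu),
\]
where
\begin{equation}\label{eq:tau}
\tau_{xy}=\lim_{n\to\infty}\sum_{\alpha,\beta}(\Theta_{\X\X}^{-1})_{\alpha\beta}\;n^{-1}\tr\big(\tilde T_{x\alpha}\tilde T_{y\beta}^\top\big).
\end{equation}
The limit exists by Theorem~\ref{thm:master}, since each normalized trace is within $O_P(n^{-1/2})$ of the quadratic form in a column of $\Xi$. It is a limit of Gram matrices, so $\tau\succeq0$.

\paragraph{Parts (a) and (b).}
Write the Gaussian vector as $\Omega^{1/2}\xi$, with $\xi$ standard and independent of both initializations, and set $G=(\Sigma^b)^{1/2}\xi$. We have $\|\Omega-\Sigma^b\|=O_P(\delta+\nu)$. The $(x,y)$ entries of the two normalized Gram matrices therefore differ by a quadratic form in $\xi$ with conditional mean $K^{-1}\tr\Omega_{xy}-\Sigma^b_{xy}$ and standard deviation $O_P((\delta+\nu)/\sqrt K)=O_P(\nu)$. This proves \eqref{eq:bal}. For constant $K$, it also shows that $E_s-G\to0$ in probability.

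Rotating the last layers of $\vartheta_0,\vartheta_0',\psi,\psi'$ together shows that the law of $E_s$ is invariant. The conditional covariance $s\hat\Theta+(1-s)\hat\Theta'$ dominates some fixed $\eta^2I$ with probability $1-o(1)$. So $E_s$ contains independent noise as in Appendix~\ref{app:tv}, and Lemma~\ref{lem:tv} applies.

If $s=\frac12$ and $K=o(n^{4/5})$, then $\sqrt K\,(K^2/n^2+n^{-2/5})\to0$. The lemma with $\Sigma_n=\Sigma^b$ gives (a). If $s\ne\frac12$, then \eqref{eq:bal} has the form \eqref{eq:bias}, and the proof of Theorem~\ref{thm:tv} gives (b).

\paragraph{Part (c).}
For $z\in\R^\Z$ define the bounded function
\[
\Gamma(z)=\phi'(z_\alpha)\sum_{x'}\lambda^x_{x'}\Theta^{L-1}_{x'\alpha}\phi'(z_{x'}).
\]
It is continuous. It is not identically zero, since $\phi'$ is nonconstant and the coefficient of $\phi'(z_x)$ is nonzero. As $z\sim\N(0,\kappa^{L-1}_{\Z\Z})$ has full support, $\E\,\Gamma(z)^2>0$. Let $\Gamma$ also denote the diagonal matrix of its values at the neurons of layer $L-1$. By \eqref{eq:trace},
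\[
n^{-1}\tr(\Gamma\tilde T_{x\alpha})\to\sigma_w^2\,\E\,\Gamma(z)^2>0 .
\]
By the Cauchy--Schwarz inequality, $n^{-1}\|\tilde T_{x\alpha}\|_F^2$ has a positive limit. Since $\Theta_{\X\X}^{-1}\succ0$, we conclude that $\tau_{xx}>0$. \qed

\subsection{Proof of Proposition~\ref{prp:ex}}\label{app:ex}

Assumption~\ref{asm} holds because $\sigma_b>0$ and $x\ne x_1$. We evaluate \eqref{eq:B} with $Q_0=C$.

\paragraph{Scaling.}
In part (a), write $\sigma=\sigma_w$ and index the training input by $0$. The differences $\Delta^l=(z^l_x-z^l_0)/\sigma^l$ satisfy
\[
\Delta^1=w^1x/\sqrt d,\qquad\Delta^{l+1}=V^{l+1}\Phi^l,\qquad
\Phi^l=\Delta^l\int_0^1\phi'(z^l_0+r\sigma^l\Delta^l)\,dr,
\]
with coordinatewise products. Hence $a_0=\sigma\hat a$ and $a_x-a_0=\sigma^L\bar a$, where $\hat a=\phi(z^{L-1}_0)/\sqrt n$ and $\bar a=\Phi^{L-1}/\sqrt n$.

The programs for $\hat a$, $\bar a$ and their derivatives in $\omega$ are smooth through $\sigma=0$, with derivatives that are polynomially bounded locally uniformly in $\sigma$. By induction over the rules in Theorem~\ref{thm:master}, their limiting inner products are continuous at $\sigma=0$. All orders in $\sigma$ below refer to the limit $n\to\infty$.

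It follows that $\Theta_{00}$ and $\kappa_{00}$ tend to $1$ as $\sigma\to0$, and that $\Theta_{x0}-\Theta_{00}$ and $\kappa_{x0}-\kappa_{00}$ are $O(\sigma^{L+1})$. Thus
\[
\tilde a_x=\sigma^L\big(\bar a+O(\sigma^2)\hat a\big),\qquad
\varrho:=(\lambda^x)^\top C1_0/C_{00}=O(\sigma^{L+1}).
\]
Write $\zeta[\lambda^x]=\zeta^\perp+\varrho\zeta_0$, with $\zeta^\perp$ independent of $\zeta_0$. By \eqref{eq:formal},
\[
p^\delta_t[\lambda^x]=\zeta^\perp+\delta\tilde c_x+\varrho\,\big(p^\delta_t[1_0]-\delta c_0\big).
\]
The part of $F_{xx}$ involving $\zeta^\perp$ is linear in this independent Gaussian vector, so its limit is zero. Since $\frac{d}{dt}\tilde a_x(\omega^\delta_t)=-\delta\,\tilde T_{x0}(\omega^\delta_t)p^\delta_t[\lambda^0_t]$, the term $\delta\tilde c_x$ contributes $\tilde c_x\cdot[\delta^2]\tilde a_x(\omega^\delta_\infty)$.

Every remaining term of $F_{xx}$ has a factor $\varrho$, a factor $\sigma^L$ from $\tilde a_x$ or $\tilde J_x$, and a factor $\sigma$ from $a_0$ or $J_0$. It also has a further factor $\sigma^2$. Indeed, $q_0=O(\sigma^2)$, and each power of $\delta$ in $\omega^\delta$, $p^\delta[1_0]$ and $\delta c_0$ comes with a factor $\sigma$. Therefore
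\begin{equation}\label{eq:Bex}
B_{xx}=\lim_{n\to\infty}\Big(\|[\delta]\tilde a_x(\omega^\delta_\infty)\|^2+2\,\tilde c_x\cdot[\delta^2]\tilde a_x(\omega^\delta_\infty)\Big)+O(\sigma^{2L+4}).
\end{equation}

\paragraph{The leading coefficient.}
Regard \eqref{eq:formal} as a series in $\delta'=\sigma\delta$, and set $\sigma=0$ in its coefficients. Then $\hat a=\phi(b^{L-1})/\sqrt n$, so only $b^{L-1}$ moves, and it does so coordinatewise. Denote one coordinate by $b$. Let $\zeta\sim\N(0,C_{00})$ be the matching coordinate of $\sqrt n\,\zeta_0$, and let $\psi$ be the matching bias coordinate of the Bayesian target.

For standard RND, $C_{00}=2$, and we put $j=0$. For Bayesian RND, $C_{00}=1$, and we put $j=1$. In the time variable $r=1-e^{-t}$,
\[
\frac{db}{dr}=-\delta'\phi'(b)\Big(\zeta+\delta'\big(\phi-j\phi'\psi-C_{00}\,r\phi\big)\Big)+O(\delta'^3),
\]
where functions without an argument are evaluated at the initial $b\sim\N(0,1)$. At $r=1$, the coefficients of $\delta'$ and $\delta'^2$ are
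\[
b_1=-\phi'\zeta,\qquad
b_2=\tfrac12\phi'\phi''\zeta^2-\phi'\big(\phi-j\phi'\psi-\tfrac12C_{00}\phi\big).
\]
The matching coordinate of $\sqrt n\,\bar a$ is $\phi'(b)\Delta$. Here $\Delta$, a coordinate of $\Delta^{L-1}$, is independent of $(b,\zeta,\psi)$ and has limiting second moment $\E[\phi'^2]^{L-2}$. The coordinate of $\sqrt n\,\sigma^{-L}\tilde c_x$ is $(\phi'-j\phi''\psi)\Delta$, plus a term linear in the other blocks of the target's parameters. That term contributes zero to \eqref{eq:Bex}, by independence. Hence $B_{xx}/\sigma^{2L+2}\to b_*\E[\phi'^2]^{L-2}$, with
\[
b_*=\E\Big[\phi''^2b_1^2+2(\phi'-j\phi''\psi)\big(\phi''b_2+\tfrac12\phi'''b_1^2\big)\Big].
\]
Averaging over $\zeta$ and $\psi$ gives the two stated formulas.

\paragraph{The sign.}
Let $v=\tanh b$, so that $\phi'=1-v^2$, $\phi''=-2v\phi'$ and $\phi'''=(6v^2-2)\phi'$. Then $b_*=\E[\phi'^4k(v)]$, where
\[
k(v)=28v^2-4\quad\text{(standard)},\qquad k(v)=6v^2-2+\frac{2v^2}{1-v^2}\quad\text{(Bayesian)}.
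\]
Consider the probability measure proportional to $\phi'(b)^4\,db=(1-v^2)^3\,dv$. Under it, $v^2$ has the $\mathrm{Beta}(\frac12,4)$ law, so $v^2$ has mean $\frac19$ and $v^2/(1-v^2)$ has mean $\frac16$. The two functions $k$ thus have means $-\frac89$ and $-1$. Both increase with $|b|$, while the Gaussian density decreases with $|b|$. Chebyshev's association inequality gives $b_*<0$. This proves (a).

\paragraph{Analyticity.}
Consider the parameter set where $\sigma_w,\sigma_b>0$ and $x\ne x_1$. It is open and connected, since $d\geq2$, and every $\kappa^l_{\Z\Z}$ is positive definite on it. Apply Theorem~\ref{thm:master} to the programs in \eqref{eq:B}. Each limiting variable of layer $l$ is a polynomial in jointly Gaussian variables and in the quantities $\phi^{(k)}(z^l_{x'})$, where $z^l\sim\N(0,\kappa^l_{\Z\Z})$.

Gaussian integration by parts reduces each required expectation to a polynomial in earlier covariances and in expectations of products of the $\phi^{(k)}(z^l_{x'})$. The latter are real analytic in $\kappa^l_{\Z\Z}\succ0$, because the Gaussian density is. The time integrals are rational in $\Theta_{x_1x_1}>0$, and $C^{1/2}$ is analytic. By induction over the program, $B_{xx}$ is real analytic on the parameter set. By (a) it is not identically zero, so its zero set has measure zero. This proves (b). \qed

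\end{document}
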